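\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rfix}{R_{\mathrm{fix}}}
\newcommand{\Rsw}{R_{\mathrm{sw}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Worst-Case Topology in Coupled Trust--Controversy Dynamics:\\
An Exact Solution under Dominant Memory and NP-Hardness in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai, Liang, and Huang model public trust in AI governance by coupling Friedkin--Johnsen opinion dynamics to a self-exciting controversy intensity. They prove that, when event memory dominates social susceptibility, the spectral radius of the system stays in a band that does not depend on the influence network. We compute the worst case exactly. Under a weaker dominance condition, and for any population of two or more heterogeneous agents, the largest spectral radius over all row-stochastic networks is produced by one isolated agent or by two agents who listen only to each other. The constant in the condition is optimal, and the same formula gives the maximum over reversible networks with no dominance condition. For directed networks and unrestricted parameters given in binary, we prove that it is NP-hard to decide whether some network destabilizes a given population. We also give the optimal two-sided band in terms of the three aggregate parameters of the earlier theorem, without its premise. Finally, when agents may be replicated, we determine the worst growth rates over fixed and over time-varying networks.
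\end{abstract}

% ============================================================
\section{Introduction}

Public confidence in an algorithmic institution and the controversy surrounding it act on each other. Controversy lowers trust, trust affects how much attention later incidents receive, and opinions travel through a social network. This network is difficult to observe and easy for a platform to alter. A guarantee of recovery is therefore most useful when it holds for every network.

\citet{Lai2026} give such a guarantee for a linear model with Jacobian
\begin{equation}\label{eq:J}
J(W)=\begin{bmatrix}AW&B\\ \alpha I_n&cI_n\end{bmatrix}.
\end{equation}
Here $W$ is the row-stochastic influence matrix, $A=\diag(a_i)$ holds the susceptibilities, $B=\diag(b_i)$ holds the nonzero reactivities, $\alpha>0$ is the trust-to-event coupling, and $c>0$ is the strength of event memory. Put $M=\max_i a_i$, $m=c-M$ and $q=\alpha\max_i|b_i|$. Their Theorem~S1 states that if $m>2\sqrt q$, then every $W$ satisfies
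\begin{equation}\label{eq:S1}
|\rho(J(W))-c|\le\delta_-,\qquad\text{where }\ \delta_\pm=\tfrac12\bigl(m\pm\sqrt{m^2-4q}\bigr).
\end{equation}

This bound does not decide stability when the band contains $1$, and it does not apply when $m\le2\sqrt q$. It also leaves open which network is worst. The difficulty is that, for heterogeneous agents, $AW$ and $B$ need not commute, so the spectrum does not split into modes. Moreover, when controversy erodes trust, $J(W)$ has entries of both signs and Perron--Frobenius monotonicity is unavailable.

We work instead with the cycles of the network, keeping track of both gain and phase along each cycle. Our results are as follows.
\begin{itemize}
\item \textbf{Exact worst case.} Suppose that $n\ge2$ and that $4\alpha|b_i|\le c(c-a_i)$ whenever $b_i<0$. This is weaker than the premise of \eqref{eq:S1}. Then $\max_W\rho(J(W))$ is the largest root modulus of $n$ explicit quadratics and $\binom n2$ explicit quartics. The constant $4$ is optimal. Over reversible networks the formula holds without this condition (Theorem~\ref{thm:dyad}).
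\item \textbf{Optimal band.} We find the best bounds on $\rho(J(W))$ in terms of $(c,M,q)$, with no premise on $m$ (Theorem~\ref{thm:band}).
\item \textbf{Hardness.} For unrestricted rational parameters in binary, deciding whether $\max_W\rho(J(W))\ge1$ is NP-hard (Theorem~\ref{thm:hard}). Hence no polynomial-time exact test covers all parameters unless $\mathrm P=\mathrm{NP}$.
\item \textbf{Large populations.} If each agent may be replicated arbitrarily often, we obtain the exact worst growth rate for all parameters, over fixed and over time-varying networks (Theorem~\ref{thm:large}).
\end{itemize}

% ============================================================
\section{Related Work}

\subsection{Coupled Trust--Event Dynamics}

The model of \citet{Lai2026} combines the opinion update of \citet{FJ1990} with a deterministic analogue of the intensity of \citet{Hawkes1971}. Their Theorem~S1 is the closest earlier result, and we know of no sharper topology-uniform bound for \eqref{eq:J}. We use their determinant reduction throughout, and their eigenvalue-counting argument in one step of Theorem~\ref{thm:band}.

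\subsection{Eigenvalue Localization along Cycles}

The inclusion regions of \citet{Brauer1947} and \citet{Brualdi1982} bound products of moduli over pairs and over cycles. Phase restrictions for stochastic matrices go back to \citet{DD1946} and \citet{Karpelevich1951}. Our Lemma~\ref{lem:cycle} follows a cycle as Brualdi does, but selects edges with a half-plane. Its convexity step is the one behind the secant condition for feedback loops \citep{Thron1991}, and it also appears in the recent proof of Karpelevich's theorem by \citet{VG2026}.

\subsection{Robust Stability of Networks}

For identical agents, stability reduces to a test at each network eigenvalue \citep{FM2004}. For heterogeneous agents there are sufficient conditions based on small gain \citep{LS2006} and on convex hulls of frequency responses \citep{LV2006}. Theorem~\ref{thm:large} belongs to this tradition. Its upper bounds are standard small-gain arguments, and its switching construction adapts the sign-matching idea of $\ell^1$ robust control \citep{DO1988,KP1991} to memoryless stochastic interconnections. Theorem~\ref{thm:dyad} differs in being exact for a given finite population. Its reversible case uses the usual scalar reduction of a symmetric quadratic eigenvalue problem \citep{TM2001}.

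Stability testing is NP-hard for interval matrices \citep{Nemirovskii1993} and for general matrix polytopes \citep{GO2009}. \citet{BS2026} recently reduced Subset Sum to static output feedback stabilization. These results do not cover \eqref{eq:J}, where the uncertainty set is always the full set of stochastic matrices and an instance supplies only $c$ and two numbers per agent.

% ============================================================
\section{Model}

\subsection{Trust and Memory Updates}

Let $T_t,H_t\in\mathbb R^n$ be trust and accumulated event memory. In the model of \citet{Lai2026},
\[
T_{t+1}=AWT_t+BH_t+\text{const},\qquad H_{t+1}=\alpha T_t+cH_t+\text{const},
\]
where $c=\gamma+\beta$ is the sum of the memory decay factor and the self-excitation coefficient. Differences of trajectories evolve under $J(W)$. We call $W$ \emph{stable} if $\rho(J(W))<1$.

\paragraph{Assumptions.} Throughout, $n\ge2$, $c>0$, $\alpha>0$, $a_i\in(0,1)$ and $b_i\ne0$. We write
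\[
q_i=-\alpha b_i,
\]
so that $q_i>0$ when controversy erodes the trust of agent $i$. A \emph{topology} is any row-stochastic $W$. It is \emph{reversible} if $\pi_iW_{ij}=\pi_jW_{ji}$ for some positive vector $\pi$, that is, if it is the row normalization of a weighted undirected graph. The main quantity of interest is
\[
\rho^+=\max_W\rho(J(W)),
\]
the maximum over all topologies for the given agents.

\subsection{Loops and Dyads}

Define
\[
p_i(\lambda)=\lambda^2-c\lambda+q_i,\qquad
g_i(\lambda)=\frac{a_i(\lambda-c)}{p_i(\lambda)}=\frac{a_i}{\lambda}\Bigl(1-\frac{q_i}{p_i(\lambda)}\Bigr).
\]
A Schur complement gives
\begin{equation}\label{eq:det}
\det(\lambda I-J(W))=\det\bigl(\diag(p_i(\lambda))-(\lambda-c)AW\bigr).
\end{equation}
A \emph{loop} is an agent who listens only to itself. A \emph{dyad} is a pair $i\ne j$ who listen only to each other. They contribute to \eqref{eq:det} the factors
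\[
L_i(\lambda)=(\lambda-a_i)(\lambda-c)+q_i,\qquad
D_{ij}(\lambda)=p_i(\lambda)p_j(\lambda)-a_ia_j(\lambda-c)^2 .
\]
Let $R_2$ be the largest modulus of a root of any $L_i$ or any $D_{ij}$ with $i\neq j$. It equals $\rho(J(W))$ for the identity or for some transposition matrix $W$. Both are reversible, and in particular $R_2\le\rho^+$.

% ============================================================
\section{Theoretical Analysis}

\subsection{The Worst Topology}

Our dominance condition is imposed agent by agent:
\begin{equation}\tag{D}\label{eq:D}
4q_i\le c\,(c-a_i)\qquad\text{for every $i$ with }q_i>0 .
\end{equation}
The premise $m>2\sqrt q$ implies \eqref{eq:D}, since it gives $4q_i<m^2<c(c-a_i)$. The coupling allowed by \eqref{eq:D} is linear in the gap $c-a_i$, whereas that premise allows only a quadratic amount.

\begin{theorem}[Dyad principle]\label{thm:dyad}\leavevmode
\begin{enumerate}
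\item[(a)] Under \eqref{eq:D}, $\rho^+=R_2$. If in addition all $q_i>0$, then $R_2$ is the largest real root of the polynomials $D_{ij}$, and
\[
R_2\le c-\min_i\frac{q_i}{c+a_i}<c .
\]
\item[(b)] If the $4$ in \eqref{eq:D} is replaced by any smaller positive constant, the equality $\rho^+=R_2$ can fail, already for three identical agents.
\item[(c)] With or without \eqref{eq:D}, the maximum of $\rho(J(W))$ over reversible topologies is $R_2$. If $q_i>0$ and $c-a_i\ge2\sqrt{q_i}$ for all $i$, the values of $\rho(J(W))$ on reversible topologies form exactly the interval $[\rho(J(I)),R_2]$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:dyad} and~\ref{app:rev}. A single agent can have gain $|g_i|>1$ outside the circle of radius $R_2$, so an agent-by-agent small-gain argument does not suffice. We show that $\re g_i<1$ and $|g_ig_j|<1$ there, and that these two facts exclude every cycle.

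\begin{corollary}[Exact stability test]\label{cor:test}
Assume \eqref{eq:D} and that all $q_i>0$. If $c\le1$, every topology is stable. If $c>1$, every topology is stable if and only if $c<2$, all $q_i>c-1$, and
\[
(q_i-c+1)(q_j-c+1)>a_ia_j(c-1)^2\qquad\text{for all }i\ne j .
\]
\end{corollary}

\subsection{The Optimal Band}

The next result, proved in Appendix~\ref{app:band}, is the sharp form of \eqref{eq:S1}. Let $\bar q=\prod_i|q_i|^{1/n}$.

\begin{theorem}\label{thm:band}
Let $a_i\le M<1$ and $|q_i|\le q$ for all $i$, and let $m=c-M$ have either sign. Put $\delta=(\bar q/q)\,\delta_-$ if $m>2\sqrt q$, and $\delta=\sqrt{\bar q}$ otherwise. Every topology satisfies
\[
\max\{c/2,\;c-\delta\}\le\rho(J(W))\le c+\tfrac12\bigl(\sqrt{m^2+4q}-m\bigr).
\]
For each $(n,c,M,q)$, the two sides with $\bar q$ replaced by $q$ are the infimum and the maximum of $\rho(J(W))$ over all such populations and all topologies.
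\end{theorem}

\subsection{Hardness without Dominant Memory}

When susceptibility exceeds memory, the worst network can be a long directed ring whose members must be chosen so that their phase shifts have a prescribed sum. Appendix~\ref{app:hard} turns this into a reduction from Subset Sum.

\begin{theorem}\label{thm:hard}
Given rational $c$, $a_i$ and $q_i$ in binary, it is NP-hard to decide whether $\rho^+\ge1$. This remains so for instances in which $3/5\le c\le4/5$, all $q_i>0$, and every reversible topology is stable.
\end{theorem}

\subsection{Large Populations and Changing Topologies}

A \emph{replica} of the population is any finite population in which each agent is a copy of one of the $n$ given agents. Its \emph{switching rate} is the infimum of the $r>0$ for which $r^{-t}\|J(W_{t-1})\cdots J(W_0)\|$ is bounded over all $t$ and all sequences of topologies.

Let $r_i^0$ be the largest root modulus of $p_i$. For $|\lambda|>r_i^0$ and $r>r_i^0$, write
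\[
g_i(\lambda)=\sum_{k\ge1}h_{i,k}\lambda^{-k},\qquad \Gamma_i(r)=\sum_{k\ge1}|h_{i,k}|r^{-k}.
\]
Since $p_i(c)=q_i\ne0$, the roots of $p_i$ are poles of $g_i$. So $\Gamma_i$ decreases continuously from $\infty$ to $0$, and there is a unique $r_i>r_i^0$ with $\Gamma_i(r_i)=1$. Set
\[
\Rfix=\max_i\max\{|\lambda|:|p_i(\lambda)|\le a_i|\lambda-c|\},\qquad \Rsw=\max_i r_i .
\]

\begin{theorem}\label{thm:large}
Over all replicas, the supremum of $\rho^+$ is $\Rfix$ and the supremum of the switching rate is $\Rsw$.
\end{theorem}

\begin{corollary}[Three thresholds]\label{cor:three}
Let $c\le1$ and let all $q_i>0$.
\begin{enumerate}
\item[(i)] Every reversible topology is stable if and only if $ca_i+q_i<1$ for all $i$.
\item[(ii)] $\Rfix<1$ if and only if, for all $i$, $q_i<1$ and
\[
a_i^2<(1-q_i)\Bigl(1-\frac{2q_i}{1+\sqrt{1-c^2(1-q_i)}}\Bigr).
\]
\item[(iii)] If $4q_i\le c^2$ for all $i$, then $\Rsw<1$ if and only if $a_i<\dfrac{1-c+q_i}{1-c+2q_i}$ for all $i$.
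\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:large}.

% ============================================================
\section{Numerical Illustrations}\label{sec:num}

The values below are evaluations of our formulas. We ran no simulations.

\paragraph{The earlier ensemble.} The theorem-aligned ensemble of \citet{Lai2026} has $c=0.85$ and $a_i\le0.7$, and their reactivity range gives $0.0005\le q_i\le0.0025$. The bound \eqref{eq:S1} yields $\rho\le0.8691$, while the largest value they observe is $0.8495$. Theorem~\ref{thm:dyad} yields $\rho<0.8497$ for every topology. At this coupling their premise needs $M<0.75$, whereas \eqref{eq:D} allows $a_i\le0.838$.

\paragraph{Saturated memory.} Take $c=1$ and $q_i=0.0025$. Corollary~\ref{cor:three} gives the following critical susceptibilities for populations of unrestricted size.
\begin{center}
\begin{tabular}{lc}
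\toprule
Class of topologies&Critical $a_i$\\
\midrule
Fixed and reversible&$0.9975$\\
Fixed and directed&$0.9964$\\
Time-varying&$0.5$\\
\bottomrule
\end{tabular}
\end{center}

% ============================================================
\section{Discussion}

\subsection{Structural Implications}

\paragraph{Implication 1: Under dominant memory, pairs determine the worst case.} When \eqref{eq:D} holds, no echo chamber, hub or long cycle has a larger spectral radius than the worst loop or dyad. Stability for every network can be checked with $O(n^2)$ scalar tests.

\paragraph{Implication 2: The hard cases need directed influence.} Reversible networks obey the dyad principle at all parameter values. In the instances of Theorem~\ref{thm:hard} they are all stable, yet it is NP-hard to detect whether an unstable directed network exists.

\paragraph{Implication 3: Rewiring can destabilize a system that every fixed network leaves stable.} At $c=1$ and $0<q_i\le1/4$, the switching threshold for large populations is $1/2$, however weak the coupling. The thresholds for fixed networks tend to $1$ as $q_i\to0$.

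\subsection{Limitations}

All results concern the unconstrained linear model and say nothing about fairness or legitimacy. Condition \eqref{eq:D} has the optimal constant, but we do not claim that it is necessary for $\rho^+=R_2$. Theorem~\ref{thm:hard} uses exponentially small margins and does not exclude efficient approximation. If $W$ depends on the trust state, $\Rsw<1$ keeps trajectories bounded, but we do not claim that they converge.

\subsection{Future Directions}

For a given finite population, we have not determined the minimum of $\rho(J(W))$ over directed topologies or the exact switching rate. It would also be useful to extend Theorem~\ref{thm:dyad} to the trust-dependent baseline rate considered by \citet{Lai2026}.

% ============================================================
\appendix
\section{A Cycle Condition for Eigenvalues}

\begin{lemma}\label{lem:cycle}
Let $\lambda$ be an eigenvalue of $J(W)$ with $p_i(\lambda)\ne0$ for all $i$, and let $\tau\in\mathbb R$. There are a nonempty set $C$ of agents and numbers $z_i$, $i\in C$, with
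\[
\prod_{i\in C}g_i(\lambda)=\prod_{i\in C}z_i,\qquad \re z_i-\tau\im z_i\ge1 .
\]
Moreover, this product equals $e^{|C|(\Lambda+\ii\theta)}$ for some real $\Lambda,\theta$ satisfying
\begin{equation}\label{eq:secant}
\Lambda\ge\tau\theta+\theta^2/2 .
\end{equation}
\end{lemma}

\paragraph{Proof.} By \eqref{eq:det} there is $x\ne0$ with $x_i=g_i(\lambda)\sum_jW_{ij}x_j$ for all $i$. If $x_i\ne0$, then $1$ is a convex combination of the numbers $g_i(\lambda)x_j/x_i$. The real-linear functional $\re z-\tau\im z$ equals $1$ at $z=1$. It is therefore at least $1$ at one of these numbers, say $z_i=g_i(\lambda)x_{j(i)}/x_i$. In particular $x_{j(i)}\ne0$. Thus $i\mapsto j(i)$ maps the support of $x$ into itself, and so it has a cycle $C$. The coordinates of $x$ cancel in $\prod_{i\in C}z_i$.

Let $\psi(\theta)=-\log(\cos\theta-\tau\sin\theta)$, defined on the open interval of length $\pi$ containing $0$ on which the argument of the logarithm is positive. Write $z_i=e^{\Lambda_i+\ii\theta_i}$ with $\theta_i$ in this interval. Then $\Lambda_i\ge\psi(\theta_i)$. Since $\psi(0)=0$, $\psi'(0)=\tau$ and $\psi''=1+\psi'^2\ge1$, we get $\Lambda_i\ge\tau\theta_i+\theta_i^2/2$. By convexity, the averages $\Lambda$ and $\theta$ over $C$ satisfy \eqref{eq:secant}. $\blacksquare$

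% ============================================================
\section{The Dyad Principle for Directed Topologies}\label{app:dyad}

\subsection{Proof of Theorem~\ref{thm:dyad}(a)}

\paragraph{Setup.} If $q_i>0$, condition \eqref{eq:D} says that $c^2-4q_i\ge ca_i$, and it forces $a_i<c$. So for either sign of $q_i$ the number $\Delta_i=\sqrt{c^2-4q_i}$ is positive, and $p_i$ has real roots $\lambda_i^\pm=(c\pm\Delta_i)/2$ with $|\lambda_i^-|<\lambda_i^+\ne c$.

Let $R$ be the largest real root among all the $D_{ij}$ and those $L_i$ with $q_i<0$. Since $D_{ij}(\lambda_i^+)<0$, the number $R$ exists and exceeds every $\lambda_i^+$. We have $R\le R_2\le\rho^+$, so it suffices to show that no $\lambda$ with $|\lambda|=r>R$ is an eigenvalue of any $J(W)$. For such $\lambda$,
\[
p_i(\lambda)\ne0,\qquad p_i(r)>0,\qquad D_{ij}(r)>0 .
\]
If $q_i<0$, we also have $L_i(r)>0$, and $r>a_i$ because $L_i(a_i)=q_i<0$.

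\paragraph{Step 1: $\re g_i(\lambda)<1$.} Suppose $q_i<0$. The expansion $1/p_i=\lambda^{-2}\sum_{k\ge0}(c/\lambda+|q_i|/\lambda^2)^k$ at infinity shows that $g_i=(a_i/\lambda)(1+|q_i|/p_i)$ has nonnegative Laurent coefficients. Its Laurent series converges for $|\lambda|>\lambda_i^+$. Hence $|g_i(\lambda)|\le g_i(r)=1-L_i(r)/p_i(r)<1$.

Suppose $q_i>0$. Then $\lambda_i^->0$, and partial fractions give
\[
g_i(\lambda)=\frac{a_i}{\Delta_i}\Bigl(\frac{\lambda_i^+}{\lambda-\lambda_i^-}+\frac{\lambda_i^-}{\lambda_i^+-\lambda}\Bigr).
\]
We have $|\lambda-\lambda_i^-|>\Delta_i$. Also, $\re\frac1{1-z}\le\frac12$ for $|z|>1$, so $\re\frac1{\lambda_i^+-\lambda}\le\frac1{2\lambda_i^+}<\frac1{\Delta_i}$. Therefore
\[
\re g_i(\lambda)<\frac{a_i(\lambda_i^++\lambda_i^-)}{\Delta_i^2}=\frac{a_ic}{\Delta_i^2}\le1 .
\]

\paragraph{Step 2: A lower bound on the circle.} Put
\[
Y=|\lambda-c|^2-(r-c)^2=2c(r-\re\lambda)\in[0,4cr].
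\]
Expanding $|p_i(\lambda)|^2$ and substituting $\re\lambda=r-Y/(2c)$ gives
\[
|p_i(\lambda)|^2=p_i(r)^2+E_iY,\qquad E_i=r^2+q_i-\frac{4q_ir}{c}+\frac{q_iY}{c^2}.
\]
If $q_i>0$, then $r>\lambda_i^+>\Delta_i\ge\sqrt{ca_i}>a_i$, and
\[
E_i\ge p_i(r)+r\Delta_i^2/c>ra_i>a_i^2 .
\]
If $q_i<0$, then $Y\le4cr$ gives
\[
E_i\ge r^2+q_i=L_i(r)+a_ir+c(r-a_i)>a_i^2 .
\]
In both cases $|p_i(\lambda)|^2\ge p_i(r)^2+a_i^2Y$.

\paragraph{Step 3: $|g_i(\lambda)g_j(\lambda)|<1$ for $i\ne j$.} By Step~2, the Cauchy--Schwarz inequality and $D_{ij}(r)>0$,
\[
|p_i(\lambda)p_j(\lambda)|\ge p_i(r)p_j(r)+a_ia_jY>a_ia_j\bigl((r-c)^2+Y\bigr)=a_ia_j|\lambda-c|^2 .
\]

\paragraph{Step 4: Excluding every cycle.} Suppose $\lambda$ is an eigenvalue, and apply Lemma~\ref{lem:cycle} with $\tau=0$. If $C=\{i\}$, then $\re g_i(\lambda)\ge1$, contrary to Step~1. If $|C|\ge2$, then $\prod_{i\in C}|g_i(\lambda)|\ge1$. But multiplying the inequalities of Step~3 over all pairs in $C$ gives $\prod_{i\in C}|g_i(\lambda)|^{|C|-1}<1$. Hence $\rho^+=R_2=R$.

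\paragraph{Step 5: Negative reactivity.} If all $q_i>0$, then $R$ is by definition the largest real root of the $D_{ij}$. For $r\ge c$ we have $p_i(r)-a_i|r-c|=L_i(r)>0$. For $c-\min_kq_k/(c+a_k)<r<c$ we have
\[
p_i(r)-a_i|r-c|=q_i-(r+a_i)(c-r)>0 .
\]
In both ranges every $D_{ij}(r)$ is positive, which proves the bound on $R_2$. $\blacksquare$

\subsection{Proof of Corollary~\ref{cor:test}}

The case $c\le1$ follows from $R<c$. Let $c>1$. If $R<1$, then $\lambda_i^+<1$ and $D_{ij}(1)>0$ for all $i\neq j$. Conversely, assume these inequalities. Each $p_i(r)/(c-r)$ is then positive and increasing on $[1,c)$, so no $D_{ij}$ vanishes there. As $R<c$, we get $R<1$. Finally, $\lambda_i^+<1$ is equivalent to $c<2$ together with $p_i(1)=q_i-c+1>0$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:dyad}(b)}

Take three identical agents with susceptibility $a$ and $q_i=c^2/4+y^2$, where $y>0$. Their common polynomial $p$ has roots $\lambda_0=c/2+\ii y$ and $\bar\lambda_0$. By \eqref{eq:det}, the eigenvalues of $J(W)$ are the roots of $p(\lambda)-\mu(\lambda-c)$, with $\mu$ ranging over the eigenvalues of $aW$. For fixed $y$ and small $\mu$, the root near $\lambda_0$ satisfies
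\[
\log|\lambda/\lambda_0|=\re(\mu\chi)+O(|\mu|^2),\qquad
\chi=\frac{\lambda_0-c}{\lambda_0p'(\lambda_0)}=\frac{\ii\bar\lambda_0}{2y\lambda_0}.
\]
Loops and dyads have $\mu=\pm a$ and conjugate roots, so $\log(R_2/|\lambda_0|)=a|\re\chi|+O(a^2)$. The directed triangle has the eigenvalue $\mu=ae^{-2\pi\ii/3}$. As $y\to0$, $\arg\chi\to\pi/2$, so $\re(e^{-2\pi\ii/3}\chi)>|\re\chi|$ for small $y$. Choosing first $y$ and then $a$ small gives $\rho^+>R_2$, with $c(c-a)/q_i$ arbitrarily close to $4$. $\blacksquare$

% ============================================================
\section{Reversible Topologies}\label{app:rev}

We prove Theorem~\ref{thm:dyad}(c). Let $W$ be reversible and put $S_{ij}=\pi_iW_{ij}=S_{ji}$.

\paragraph{Step 1: A convex stability condition.} By the Schur--Cohn test, a real quadratic $F(z)=f_2z^2+f_1z+f_0$ with $f_2>0$ has both roots in $|z|<r$ if and only if
\begin{equation}\label{eq:jury}
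F(r)>0,\qquad F(-r)>0,\qquad f_0<r^2f_2 .
\end{equation}
These inequalities are preserved by positive linear combinations. Suppose that $r>0$ has the following two properties:
\begin{enumerate}
\item[(P1)] every $L_i$ satisfies \eqref{eq:jury};
\item[(P2)] for $i\ne j$ and $z=\pm r$, the matrix
$\begin{bmatrix}p_i(z)/a_i&c-z\\c-z&p_j(z)/a_j\end{bmatrix}$ is positive definite.
\end{enumerate}
We claim that $\rho(J(W))<r$. Let $\lambda$ be an eigenvalue, and take $x\ne0$ with $p_i(\lambda)x_i=a_i(\lambda-c)(Wx)_i$ for all $i$. Multiplying by $\pi_i\bar x_i/a_i$ and summing gives $\sum_{i,j}S_{ij}F_{ij}(\lambda)=0$, where
\[
F_{ij}(z)=\frac{|x_i|^2}{a_i}p_i(z)+\frac{|x_j|^2}{a_j}p_j(z)-2\re(\bar x_ix_j)(z-c).
\]
If $(x_i,x_j)\ne0$, then $F_{ij}$ has a positive leading coefficient and satisfies \eqref{eq:jury}. For $i=j$ this follows from (P1), since $F_{ii}=2|x_i|^2L_i/a_i$. For $i\ne j$, (P2) gives $F_{ij}(\pm r)>0$, and (P1) gives
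\[
F_{ij}(0)\le\frac{|x_i|^2}{a_i}(q_i+ca_i)+\frac{|x_j|^2}{a_j}(q_j+ca_j)
<r^2\Bigl(\frac{|x_i|^2}{a_i}+\frac{|x_j|^2}{a_j}\Bigr).
\]
At least one such term has $S_{ij}>0$. So the sum satisfies \eqref{eq:jury}, and $|\lambda|<r$.

\paragraph{Step 2: The maximum.} Every $r>R_2$ has property (P1). The matrix in (P2) is positive definite for large real $|z|$. Its determinant $D_{ij}(z)/(a_ia_j)$ does not vanish for $|z|>R_2$, so (P2) holds as well. Thus $\rho(J(W))\le R_2$, with equality for the identity or a transposition.

\paragraph{Step 3: The minimum.} Assume $q_i>0$ and $c-a_i\ge2\sqrt{q_i}$. Both roots of $L_i$ are then real and lie in $(0,c)$. Let $\ell_i$ be the larger one, so that $\rho(J(I))=\max_i\ell_i$. The symmetric matrix
\[
\diag\bigl(\pi_kp_k(z)/a_k\bigr)-(z-c)S
\]
is positive definite for large real $z$. At $z=\ell_i$, its $i$th diagonal entry is $\pi_i(\ell_i-c)(1-W_{ii})\le0$. It is therefore singular at some real $z\ge\ell_i$, and this $z$ is an eigenvalue of $J(W)$ by \eqref{eq:det}. Hence $\rho(J(W))\ge\rho(J(I))$. The segment from $I$ to a reversible maximizer consists of reversible topologies, so every intermediate value occurs by continuity. $\blacksquare$

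% ============================================================
\section{The Optimal Band}\label{app:band}

We prove Theorem~\ref{thm:band}. Put $Q=\diag(q_i)$. By \eqref{eq:det}, $\lambda\ne c$ is an eigenvalue exactly when $\lambda I-AW+Q/(\lambda-c)$ is singular.

\paragraph{Upper bound.} For an eigenvalue with $|\lambda|>c$, the $\infty$-norm gives $|\lambda|\le M+q/(|\lambda|-c)$. Solving this quadratic inequality gives the bound. Equality holds for $W=I$, $a_i=M$ and $q_i=-q$.

\paragraph{Lower bound.} The trace of $J(W)$ is at least $nc$, so $\rho\ge c/2$. Setting $\lambda=c$ in \eqref{eq:det} shows that the distances of the $2n$ eigenvalues from $c$ have product $\bar q^{\,n}$. One of them is therefore at most $\sqrt{\bar q}$.

Now let $m>2\sqrt q$. We count eigenvalues as \citet{Lai2026} do. If $|\lambda-c|=t\in(\delta_-,\delta_+)$ and $0\le s\le1$, then
\[
\|(\lambda-c)I-AW+sQ/(\lambda-c)\|_\infty\le t+M+q/t<c .
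\]
So no eigenvalue enters this annulus while $B$ is scaled to zero. At $B=0$ there are $n$ eigenvalues at $c$, and $n$ at distance at least $m>\delta_+$. Hence $J(W)$ has $n$ eigenvalues at distance at least $\delta_+$ from $c$. By the product formula, one of the others lies within $\bar q/\delta_+=(\bar q/q)\delta_-$ of $c$.

\paragraph{Sharpness of the lower bound.} Take $W=I$ and identical agents. If $m>2\sqrt q$, the choice $(a_i,q_i)=(M,q)$ gives $\rho=c-\delta_-$. If $m\le2\sqrt q<c$, the choice $(c-2\sqrt q,\,q)$ gives $\rho=c-\sqrt q$. If $c\le2\sqrt q$, the choice $(a,(c-a)^2/4)$ gives $\rho=(c+a)/2$, which tends to $c/2$ as $a\downarrow0$. $\blacksquare$

% ============================================================
\section{NP-Hardness}\label{app:hard}

We prove Theorem~\ref{thm:hard}. Subset Sum asks whether some subfamily of given positive integers $s_1,\dots,s_d\le s_0$ has sum $s_0$. It is NP-complete \citep{Karp1972}.

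\paragraph{Step 1: Fixing the size of the subset.} Let $N=6P+1$ be the least integer of this form that exceeds both $d$ and a large absolute constant $N_0$. Put $n=N+d<2N$ and $K=s_0+N$. Define
\[
k_i=\frac{N(s_i+1)}K\quad(1\le i\le d),\qquad k_i=\frac NK\quad(d<i\le n).
\]
Then $1/K\le k_i\le K$. For a set $C$ of agents, let $\bar k$ be the mean of $k_i$ over $C$. In a yes-instance, some set of size $N$ has $\bar k=1$. In a no-instance, every set of size $N$ has $|\bar k-1|\ge1/K$.

\paragraph{Step 2: Choosing the memory.} Let $\omega_0=2\pi P/N\in[2\pi/7,\pi/3)$. For $c\in[3/5,4/5]$, put $\phi(\lambda)=1/(\lambda(\lambda-c))$ and write $\phi(e^{\ii\omega})=u(\omega)-\ii w(\omega)$. With $s=|e^{\ii\omega}-c|^2=1+c^2-2c\cos\omega$, we have
\begin{equation}\label{eq:uw}
u=\frac{\cos2\omega-c\cos\omega}{s}=\frac1{2c^2}\Bigl(s+\frac{1-c^2}{s}\Bigr)-\frac12-\frac1{c^2},\qquad
w=\frac{\sin\omega\,(2\cos\omega-c)}{s}.
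\end{equation}
So $u$ is minimized on $[0,\pi]$ at the point $\omega_*$ where $s=\sqrt{1-c^2}$, and
\begin{equation}\label{eq:umin}
u(\omega)-u(\omega_*)=\frac{2(\cos\omega-\cos\omega_*)^2}{s},\qquad
\cos\omega_*=\frac{1+c^2-\sqrt{1-c^2}}{2c}.
\end{equation}
As $c$ runs from $3/5$ to $4/5$, $\cos\omega_*$ runs smoothly from $7/15$ to $13/20$, while $1/2<\cos\omega_0<0.63$. Bisection therefore finds a rational $c\in[3/5,4/5]$ with $O(\log N)$ bits such that
\[
N^{-3}\le\omega_0-\omega_*\le2N^{-3}.
\]
Put $u_0=u(\omega_0)$, $w_0=w(\omega_0)$ and $\kappa=u'(\omega_0)$. Since $s<1$ at $\omega_0$, \eqref{eq:uw} gives $u_0\le-0.3$ and $w_0\ge0.1$.

By \eqref{eq:umin}, $u(\omega)-u(\omega_*)$ is within positive absolute constant factors of $(\omega-\omega_*)^2$ on $[0,\pi]$, and $\kappa$ is within such factors of $N^{-3}$. Any point $2\pi j/\ell\ne\omega_0$ with $1\le\ell\le n$ is at distance at least $\pi N^{-2}$ from $\omega_0$. For large $N_0$ we obtain
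\begin{equation}\label{eq:gap}
N^{-4}\le\kappa\le w_0,\qquad
u(2\pi j/\ell)\ge u_0+N^{-5}\quad\text{if }\ell\le n,\ \ 0\le\tfrac j\ell\le\tfrac12,\ \ \tfrac j\ell\ne\tfrac PN .
\end{equation}

\paragraph{Step 3: Choosing the agents.} Let $\zeta=1/(4K^2)$ and $\eps=K^{-C_0}$, where $C_0$ is a large absolute integer. From here on, $O(\cdot)$ hides a factor bounded by a fixed power of $K$ that does not depend on $C_0$. The numbers $k_i$, $\kappa$, $\zeta$ and $1/N$ are bounded below by fixed negative powers of $K$, so one choice of $C_0$ justifies all comparisons below.

Put $\lambda_0=e^{\ii\omega_0}$ and $q_i=\eps k_i$. Let $a_i$ be a rational number within $\eps^3$ of
\[
|1+q_i\phi(\lambda_0)|\,\exp\bigl(\eps^2\kappa w_0(2k_i-1+\zeta)\bigr).
\]
The number of digits required is proportional to $\log K$, so the instance is computable in polynomial time. We have $a_i=1+\eps k_iu_0+O(\eps^2)\in(0,1)$ and $ca_i+q_i<1$. By Corollary~\ref{cor:three}(i), every reversible topology is stable. In particular $W=I$ is stable.

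\paragraph{Step 4: Expanding the gain of a cycle.} Note that $g_i=a_i/(\lambda(1+q_i\phi))$. For $|\lambda|\ge0.9$ and a set $C$ of size $\ell$,
\begin{equation}\label{eq:prod}
\prod_{i\in C}g_i(\lambda)=\lambda^{-\ell}e^{\ell\Phi(\lambda)},\qquad
\Phi(\lambda)=\frac1\ell\sum_{i\in C}\bigl[\log a_i-\log(1+q_i\phi(\lambda))\bigr].
\end{equation}
In this region no $p_i$ vanishes, $\Phi$ is analytic, and
\begin{equation}\label{eq:coarse}
\Phi(\lambda)=\eps\bar k\,(u_0-\phi(\lambda))+O(\eps^2).
\end{equation}
At $\lambda_0$, the choice of $a_i$ gives
\begin{equation}\label{eq:base}
\re\Phi(\lambda_0)=\eps^2\kappa w_0(2\bar k-1+\zeta)+O(\eps^3),\qquad
\im\Phi(\lambda_0)=\eps\bar kw_0+O(\eps^2).
\end{equation}
For complex $x$ with $|x|\le0.1$, Taylor's theorem gives
\begin{equation}\label{eq:fine}
\Phi(\lambda_0e^{\ii x})=\Phi(\lambda_0)-\eps\bar k\bigl(\kappa-\ii w'(\omega_0)\bigr)x+O(\eps^2|x|+\eps|x|^2).
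\end{equation}

\paragraph{Step 5: A yes-instance has an unstable topology.} Let $|C|=N$ and $\bar k=1$. Arrange $C$ in a directed ring and make all other agents loops. By \eqref{eq:det}, every solution of $\prod_{i\in C}g_i(\lambda)=1$ is an eigenvalue. Since $\lambda_0^N=1$, \eqref{eq:prod} shows that $\lambda=\lambda_0e^{\ii x}$ is a solution whenever $\ii x=\Phi(\lambda_0e^{\ii x})$.

As $\Phi=O(\eps)$, Rouch\'e's theorem gives such an $x$ with $|x|<0.1$, and then $x=O(\eps)$. Equations \eqref{eq:base} and \eqref{eq:fine} give first $x=\eps w_0+O(\eps^2)$ and then
\[
\log|\lambda|=\re\Phi(\lambda)=\eps^2\kappa w_0(1+\zeta)-\eps^2\kappa w_0+O(\eps^3)=\eps^2\kappa w_0\zeta+O(\eps^3)>0 .
\]

\paragraph{Step 6: In a no-instance every topology is stable.} Suppose some topology is unstable. On the segment joining it to $I$ there is a topology with an eigenvalue $e^{\ii\omega}$. By conjugation we may take $\omega\in[0,\pi]$. Apply Lemma~\ref{lem:cycle} with $\tau=\eps\kappa$, and let $\ell=|C|$. By \eqref{eq:prod}, there is an integer $j$ with
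\[
\Lambda=\re\Phi(e^{\ii\omega}),\qquad \theta=\im\Phi(e^{\ii\omega})-\omega+2\pi j/\ell .
\]

We first determine $\ell$. Since $\Lambda=O(\eps)$, \eqref{eq:secant} gives $\theta=O(\eps^{1/2})$. Hence $\omega=2\pi j/\ell+O(\eps^{1/2})$, which forces $0\le j/\ell\le1/2$. By \eqref{eq:secant} and \eqref{eq:coarse},
\[
-\tau^2/2\le\Lambda=\eps\bar k\bigl(u_0-u(2\pi j/\ell)\bigr)+O(\eps^{3/2}).
\]
In view of \eqref{eq:gap}, this requires $j/\ell=P/N$. As $\gcd(P,N)=1$ and $\ell<2N$, we get $\ell=N$. Therefore $(\bar k-1)^2\ge K^{-2}=4\zeta$.

Next put $x=\omega-\omega_0$, so that $x=\im\Phi(e^{\ii\omega})-\theta=-\theta+O(\eps)$. By \eqref{eq:base} and \eqref{eq:fine}, $\Lambda=O(\eps^2+\eps|\theta|)$. Then \eqref{eq:secant} gives $\theta=O(\eps)$, and so $x=O(\eps)$. Using \eqref{eq:base} and \eqref{eq:fine} again, we find $x=\eps\bar kw_0-\theta+O(\eps^2)$ and
\[
\Lambda=\eps^2\kappa w_0\bigl(\zeta-(\bar k-1)^2\bigr)+\eps\kappa\bar k\theta+O(\eps^3).
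\]
Substitute this in \eqref{eq:secant}, maximize the quadratic in $\theta$, and use $\kappa\le w_0$:
\begin{align*}
0&\le\eps^2\kappa w_0\bigl(\zeta-(\bar k-1)^2\bigr)+\eps\kappa(\bar k-1)\theta-\theta^2/2+O(\eps^3)\\
&\le\eps^2\kappa\bigl[w_0\zeta-(w_0-\kappa/2)(\bar k-1)^2\bigr]+O(\eps^3)\\
&\le-\eps^2\kappa w_0\zeta+O(\eps^3)<0 .
\end{align*}
This contradiction shows that $\rho^+<1$. $\blacksquare$

% ============================================================
\section{Replicated Populations}\label{app:large}

\subsection{Proof of Theorem~\ref{thm:large}}

\paragraph{Fixed topologies.} If $|\lambda|>\Rfix$, then $|p_i(\lambda)|>a_i|\lambda-c|$ for all $i$. In every replica the matrix on the right of \eqref{eq:det} is then strictly diagonally dominant, so $\lambda$ is not an eigenvalue.

Conversely, let $i$ and $\lambda$ attain $\Rfix$. Then $\lambda\ne c$, and by maximality $\mu=p_i(\lambda)/(\lambda-c)$ has modulus $a_i$. For a directed ring of $N$ copies of agent $i$, the eigenvalues are the roots of $p_i(z)-a_ie^{2\pi\ii j/N}(z-c)$, $0\le j<N$. As $N\to\infty$, choose $j$ so that $a_ie^{2\pi\ii j/N}\to\mu$. One of the roots then tends to $\lambda$.

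\paragraph{Switching: upper bound.} Let $\xi_i(t)\in\mathbb R^2$ be the trust and memory deviation of agent $i$, with first coordinate $x_i(t)$, and let $e_1=(1,0)^\top$. Then
\begin{equation}\label{eq:local}
\xi_i(t+1)=G_i\xi_i(t)+a_ie_1v_i(t),\qquad
G_i=\begin{bmatrix}0&b_i\\\alpha&c\end{bmatrix},\qquad v(t)=W_tx(t).
\end{equation}
Here $\rho(G_i)=r_i^0$ and $a_ie_1^\top G_i^{k-1}e_1=h_{i,k}$. Fix $r>\Rsw$ and let the initial state have $\infty$-norm at most $1$. Since $\|v(t)\|_\infty\le\|x(t)\|_\infty$, variation of constants gives
\[
r^{-t}|x_i(t)|\le C_r+\Gamma_i(r)\max_{0\le t'<t}r^{-t'}\|x(t')\|_\infty ,
\]
with $C_r$ independent of the replica and of the topologies. As $\max_i\Gamma_i(r)<1$, induction bounds $r^{-t}x(t)$ uniformly, and hence also $r^{-t}v(t)$. Since $r>\rho(G_i)$, \eqref{eq:local} then bounds $r^{-t}\xi_i(t)$.

\paragraph{Switching: lower bound.} Fix $i$ and $r\in(r_i^0,r_i)$, so that $1<\Gamma_i(r)<\infty$. Let $(\sigma_k)_{k\in\mathbb Z}$ be an $N$-periodic sequence in $\{\pm1\}$ with $\sigma_kh_{i,k}=|h_{i,k}|$ for $1\le k\le N$. For large $N$ we have $\sum_{k\ge1}\sigma_kh_{i,k}r^{-k}>1$. By continuity there is $s>r$ with $\sum_{k\ge1}\sigma_kh_{i,k}s^{-k}=1$.

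Take $2N$ copies of agent $i$, labeled $(j,\pm)$ with $j\in\mathbb Z/N\mathbb Z$. For $t\in\mathbb Z$ define
\[
v_{j,\pm}(t)=\pm\sigma_{j-t}s^t,\qquad
\xi_{j,\pm}(t)=\sum_{k\ge1}a_iG_i^{k-1}e_1v_{j,\pm}(t-k).
\]
The series converges because $s>r_i^0$, and it solves the first equation of \eqref{eq:local}. When $j\equiv t\pmod N$, its first coordinate is
\[
x_{j,\pm}(t)=\pm s^t\sum_{k\ge1}\sigma_kh_{i,k}s^{-k}=\pm s^t .
\]
So at time $t$ every prescribed input equals the trust deviation of one of these two copies. Let $W_t$ place each agent's whole weight on the appropriate copy. Then $v(t)=W_tx(t)$, and the switching rate is at least $s>r$. Let $r\uparrow r_i$. $\blacksquare$

\subsection{Proof of Corollary~\ref{cor:three}}

\paragraph{Part (i).} The roots of $L_i$ have product $ca_i+q_i$, so stability of $W=I$ requires the condition. Conversely, $c\le1$ and $q_i>0$ give $p_i(\pm1)=|{\pm1}-c|+q_i>a_i|{\pm1}-c|$. Together with $ca_i+q_i<1$, this yields (P1) and (P2) of Appendix~\ref{app:rev} at $r=1$.

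\paragraph{Part (ii).} The inequality $\Rfix<1$ says that every $g_i$ is analytic, with $|g_i|<1$, on $|\lambda|\ge1$. By \eqref{eq:jury}, analyticity is equivalent to $q_i<1$. By the maximum principle it then suffices to check $|\lambda|=1$. On this circle put $s=|\lambda-c|^2\in[(1-c)^2,(1+c)^2]$ and $\nu=\sqrt{1-c^2(1-q_i)}$. Expansion gives, for $s>0$,
\[
\frac{|p_i(\lambda)|^2}{|\lambda-c|^2}=1-q_i+\frac{q_i}{c^2}\Bigl(s+\frac{\nu^2}{s}-2\Bigr).
\]
Since $(1-c)^2\le\sqrt{1-c^2}<\nu<1$, the minimum is attained at $s=\nu$. Using $1-\nu=c^2(1-q_i)/(1+\nu)$, it equals $(1-q_i)\bigl(1-2q_i/(1+\nu)\bigr)$.

\paragraph{Part (iii).} Both roots of $p_i$ lie in $(0,c)$. Hence $r_i^0<1$, and $1/p_i$ has nonnegative Laurent coefficients. From $g_i=a_i/\lambda-a_iq_i/(\lambda p_i)$ we obtain
\[
\Gamma_i(1)=a_i\Bigl(1+\frac{q_i}{1-c+q_i}\Bigr).
\]
Finally, $r_i<1$ if and only if $\Gamma_i(1)<1$. $\blacksquare$

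% ============================================================
\begin{thebibliography}{99}

\bibitem[Barkai and Shames(2026)]{BS2026}
Barkai, G.; and Shames, I. 2026. On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728.

\bibitem[Brauer(1947)]{Brauer1947}
Brauer, A. 1947. Limits for the characteristic roots of a matrix. II. \emph{Duke Mathematical Journal}, 14: 21--26.

\bibitem[Brualdi(1982)]{Brualdi1982}
Brualdi, R.~A. 1982. Matrices, eigenvalues, and directed graphs. \emph{Linear and Multilinear Algebra}, 11: 143--165.

\bibitem[Dahleh and Ohta(1988)]{DO1988}
Dahleh, M.~A.; and Ohta, Y. 1988. A necessary and sufficient condition for robust BIBO stability. \emph{Systems \& Control Letters}, 11: 271--275.

\bibitem[Dmitriev and Dynkin(1946)]{DD1946}
Dmitriev, N.; and Dynkin, E. 1946. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10: 167--184.

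\bibitem[Fax and Murray(2004)]{FM2004}
Fax, J.~A.; and Murray, R.~M. 2004. Information flow and cooperative control of vehicle formations. \emph{IEEE Transactions on Automatic Control}, 49: 1465--1476.

\bibitem[Friedkin and Johnsen(1990)]{FJ1990}
Friedkin, N.~E.; and Johnsen, E.~C. 1990. Social influence and opinions. \emph{Journal of Mathematical Sociology}, 15: 193--206.

\bibitem[Gurvits and Olshevsky(2009)]{GO2009}
Gurvits, L.; and Olshevsky, A. 2009. On the NP-hardness of checking matrix polytope stability and continuous-time switching stability. \emph{IEEE Transactions on Automatic Control}, 54: 337--341.

\bibitem[Hawkes(1971)]{Hawkes1971}
Hawkes, A.~G. 1971. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58: 83--90.

\bibitem[Karp(1972)]{Karp1972}
Karp, R.~M. 1972. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.

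\bibitem[Karpelevich(1951)]{Karpelevich1951}
Karpelevich, F.~I. 1951. On the characteristic roots of matrices with nonnegative elements. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 15: 361--383.

\bibitem[Khammash and Pearson(1991)]{KP1991}
Khammash, M.; and Pearson, J.~B. 1991. Performance robustness of discrete-time systems with structured uncertainty. \emph{IEEE Transactions on Automatic Control}, 36: 398--412.

\bibitem[Lai, Liang, and Huang(2026)]{Lai2026}
Lai, J.; Liang, H.; and Huang, W. 2026. Stability of AI governance systems: A coupled dynamics model of public trust and social disruptions. arXiv:2603.20248.

\bibitem[Lee and Spong(2006)]{LS2006}
Lee, D.; and Spong, M.~W. 2006. Agreement with non-uniform information delays. In \emph{Proceedings of the American Control Conference}.

\bibitem[Lestas and Vinnicombe(2006)]{LV2006}
Lestas, I.; and Vinnicombe, G. 2006. Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems. \emph{IEEE Transactions on Automatic Control}, 51: 1613--1625.

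\bibitem[Nemirovskii(1993)]{Nemirovskii1993}
Nemirovskii, A. 1993. Several NP-hard problems arising in robust stability analysis. \emph{Mathematics of Control, Signals, and Systems}, 6: 99--105.

\bibitem[Thron(1991)]{Thron1991}
Thron, C.~D. 1991. The secant condition for instability in biochemical feedback control, I. \emph{Bulletin of Mathematical Biology}, 53: 383--401.

\bibitem[Tisseur and Meerbergen(2001)]{TM2001}
Tisseur, F.; and Meerbergen, K. 2001. The quadratic eigenvalue problem. \emph{SIAM Review}, 43: 235--286.

\bibitem[Verbeken and Ginis(2026)]{VG2026}
Verbeken, B.; and Ginis, V. 2026. A proof of the Karpelevi\v{c} theorem via invariant polygons. arXiv:2609.26058.

\end{thebibliography}
\end{document}
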